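# One Extra Probe Suffices: Bounded Regret for Fair Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fair multi-agent bandit, a dispatcher assigns $M$ agents to $A$ arms for $T$ rounds and is judged by the product of the agents' utilities. Existing worst-case regret bounds grow as $\sqrt T$, with or without probing. We show that one extra probe per round removes this growth. Against the best fixed fair assignment, the minimax regret is $\Theta(M^2A)$ for arbitrary reward distributions. If a probe has small overhead $\alpha$, it is $\widetilde\Theta(M^2A+M\sqrt{\alpha AT})$. Against the optimal policy with $I$ probes, even an adaptive one, a learner with one additional free probe has bounded regret whenever rewards take finitely many values. The last result follows from a general theorem. Consider any bounded decision problem on $n$ independent variables with $k$ values each. A learner that receives one sample per round, and sees one variable before acting, has regret $O(n^2k)$ at every horizon. This bound is optimal.

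## 1 Introduction

The multi-agent multi-armed bandit (MA-MAB) problem describes repeated assignment under uncertainty. A ridesharing platform, for example, sends drivers to regions and gradually learns what each driver earns in each region. Maximizing total earnings can leave some drivers with nothing. Fair variants therefore maximize Nash social welfare (NSW), the product of the individual utilities.

Xu et al. (2025) added probing to this model: the dispatcher may inspect the current rewards of a few arms before assigning anyone. They state a regret bound of $\widetilde O(\sqrt{MAT}+MA)$ and report large empirical gains. That bound has the same order as the bound of Jones, Nguyen, and Nguyen (2023) for fair bandits without probing. It leaves open whether probing reduces the cost of learning at all.

We show that it reduces this cost to a constant. Up to a bounded total loss, one extra probe per round is as good as knowing the distributions. Our bounds hold uniformly over instances, including those on which the extra probe is nearly worthless to an informed dispatcher. The reason is that a learner hesitates between two decisions only when their comparison depends on a noisy reward, and then observing that reward has value.

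The contributions are as follows.

(1) For every bounded decision problem on independent finite-valued variables, seeing one variable in advance gives bounded regret. We determine the minimax regret up to a constant factor (Theorems 3 and 4). No monotonicity or convexity is assumed.

(2) Against the benchmark of Xu et al., one extra probe gives bounded regret for finite-valued rewards and $O(\log^2T)$ regret for arbitrary rewards. The first bound also holds against the optimal adaptive probing policy (Corollary 1).

(3) In the offline setting, we give a one-probe rule that matches the optimal fixed assignment using only approximate means and variances (Theorem 1).

(4) In the online setting, this rule has the optimal regret $O(M^2A)$ against the best fixed assignment. A variant is optimal up to logarithms when probes are costly (Theorems 2 and 4).

## 2 Related Work

Hossain, Micha, and Shah (2021) introduced bandits with the Nash product, in a model where all agents share one arm. Jones, Nguyen, and Nguyen (2023) improved their bounds, and Zhang, Deo-Campo Vuong, and Luo (2024) studied the geometric mean. Without probing, regret $\Omega(\sqrt{AT})$ is unavoidable even for one agent (Auer et al. 2002).

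A second line of work learns probing policies when the learner and the benchmark have equal powers. Agarwal et al. (2023), Hu and Ghuge (2026), and Zhuo and Nagarajan (2026) obtain regret of order $\sqrt T$, up to logarithms, for monotone stochastic problems. Harada, Kawase, and Sumita (2026) consider problems without monotonicity. We instead give the learner one extra resource, in the spirit of Bulow and Klemperer (1996).

The closest work is by Bhaskara et al. (2023). They show that a single agent who takes the best of three probed arms has regret $O(A^2)$. They also obtain bounded regret in online linear optimization when a hint identifies the better of two proposed actions. Guan (2026) proves the optimal bound $\Theta(A)$ for one agent with two probes, even when only the maximum is observed. We borrow two ideas from these papers: the gain from probing can pay for estimation error, and two independent leaders are useful candidates.

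In those results, a probe evaluates or compares entire actions. Our probe reveals one input of an assignment or a multi-step policy, and usually cannot identify the better candidate. Handling interactions among the inputs is the main new difficulty. We also use product empirical distributions, as in Guo et al. (2021).

## 3 Problem Formulation

### Agents, Arms, and Rewards

Write $e=(j,a)$ for an agent–arm pair. Each round has a fresh reward matrix $R\in[0,1]^{M\times A}$ with independent entries. Entry $R_e$ has a fixed unknown distribution with mean $\mu_e$ and variance $v_e$. Probing an arm reveals its column.

An *assignment* is a nonnegative matrix $\pi$ whose row and column sums are at most one. It is implemented by drawing a matching with these marginals. The rewards of the matched pairs are then observed.

### Fairness Objective and Probing Overhead

The Nash product is
$$N(\pi,r)=\prod_{j=1}^M\sum_{a=1}^A\pi_{ja}r_{ja}.$$
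Suppose the dispatcher probes a set $S$ and then chooses $\pi$. Following Xu et al., its reward is $(1-\alpha(|S|))N(\pi,R^S)$. Here $R^S$ equals $R$ on probed columns and $\mu$ elsewhere. The overhead $\alpha(\cdot)\in[0,1]$ is nondecreasing, with $\alpha(0)=0$. We write $\alpha$ for $\alpha(1)$.

Since $N$ is affine in each reward and the rewards are independent, the expected reward equals
$$\mathbb E\big[(1-\alpha(|S|))\,N(\pi,R)\big].\tag{1}$$
An *extra probe* is made at the start of a round and is not counted in the overhead.

### Regret and Performance Measure

Let $\mathrm{OPT}_I$ be the best expected reward of a dispatcher that knows the distributions and probes at most $I$ arms simultaneously. This is the benchmark of Xu et al. Let $\mathrm{OPT}^{\rm ad}_I$ be the optimum when each probe may depend on earlier outcomes. The best fixed assignment earns $\mathrm{OPT}_0=\max_\pi N(\pi,\mu)$.

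Regret is $T$ times the benchmark minus the learner's expected total reward. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A General Decision Problem

In the *peeking problem*, each round has a fresh vector $X\sim P=P_1\otimes\cdots\otimes P_n$, where $P$ is unknown. The learner sees one coordinate of its choice, selects $f$ from a known class $\mathcal F$ of $[0,1]$-valued functions, and earns $f(X)$. Write $Pf=\mathbb E f(X)$. The benchmark is $V=\max_{f\in\mathcal F}Pf$. We assume that maxima are attained and fix a tie-breaking rule.

Rounds form blocks of length $L\le n$. After each block, the learner receives one independent sample from $P$. Thus $L=1$ corresponds to full feedback, while the peeks alone can supply the samples when $L=n$.

A function $f$ can be the payoff of any policy. The model therefore includes Pandora's box, optimal stopping, and stochastic knapsack.

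## 4 The Offline Setting

We first consider one round. We are given matrices $c$ and $w$ with $0\le w\le c\le1$, which estimate the means and the variances.

### Smoothness and Sparsity

Call an assignment *sparse* if it has at most $3M$ positive entries. Let $\partial_e$ denote the derivative with respect to $r_e$. Inequalities and positive parts of matrices are entrywise.

**Lemma 1.** (a) For every $r\ge0$, the function $N(\cdot,r)$ has a sparse maximizer.

(b) For $r,r'\in[0,1]^{M\times A}$, we have $N(\pi,r)-N(\pi,r')\le\langle\pi,(r-r')^+\rangle$. The same holds with $\partial_eN$ in place of $N$.

Part (b) is a one-sided form of the smoothness lemma of Hossain, Micha, and Shah (2021).

### Probing Algorithm and Guarantee

Algorithm 1 finds the entry to which the estimated optimum is most sensitive.

> **Algorithm 1: Sensitivity Probing**
>
> **Input:** $c$, $w$, and $\rho\in(0,1/2]$.
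>
> 1. Compute a sparse maximizer $\pi^0$ of $N(\cdot,c)$. If its value is zero, set $\pi^1=\pi^0$, choose any pair $\hat e$ and sign $\sigma$, and go to step 4.
> 2. For each pair $e$ and sign $\sigma=\pm1$, obtain $c^{e,\sigma}$ by adding $\sigma w_e/20$ to entry $e$ of $c$. Compute a sparse maximizer $\pi^{e,\sigma}$ of $N(\cdot,c^{e,\sigma})$.
> 3. Let $(\hat e,\sigma)$ attain $G=\max_{e,\sigma}\ln\big(N(\pi^{e,\sigma},c^{e,\sigma})/N(\pi^0,c^{e,\sigma})\big)$. Set $\pi^1=\pi^{\hat e,\sigma}$ if $G>0$, and $\pi^1=\pi^0$ otherwise.
> 4. With probability $1-\rho$, play $\pi^0$. Otherwise probe the arm of $\hat e$. Then play $\pi^1$ with probability $R_{\hat e}$ if $\sigma=1$, or $1-R_{\hat e}$ if $\sigma=-1$, and play $\pi^0$ with the remaining probability.

Since $\ln N(\cdot,r)$ is concave, the algorithm needs $2MA+1$ concave programs and as many linear programs. We assume they are solved exactly. Throughout, put
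$$\gamma=\frac{\rho}{200M}.$$
The next lemma shows that changes to single entries control smaller changes to all entries at once.

**Lemma 2 (Stability).** Let $\pi$ be sparse with $N(\pi,c)>0$, and put $d(\pi)=\ln(N(\pi^0,c)/N(\pi,c))$. If $|r-c|\le\gamma w$, then
$$\Big|\ln\frac{N(\pi,r)}{N(\pi^0,r)}+d(\pi)\Big|\le\rho\,\big(G+d(\pi)\big).$$

**Theorem 1.** Let $\pi^*$ be a sparse maximizer of $N(\cdot,\mu)$. Let $\bar\pi$ be the expected assignment of Algorithm 1, and put $\varepsilon=(|c-\mu|-\gamma w)^+$. Before overhead, the algorithm's expected reward is at least
$$\mathrm{OPT}_0-\langle\pi^*,(\mu-c-\gamma w)^+\rangle-2\langle\bar\pi,\varepsilon\rangle-\rho\,(w_{\hat e}/2-v_{\hat e})^+.$$

In particular, nothing is lost when $|c-\mu|\le\gamma w$ and $w\le2v$.

## 5 The Online Setting

### Competing with the Best Fixed Assignment

Let $m_e$ count the observations of pair $e$, from probes and matches together. Let $\hat\mu_e$ and $\hat v_e$ be their empirical mean and variance, both with divisor $m_e$. Then $\hat v_e\le\hat\mu_e$.

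> **Algorithm 2: Online Sensitivity Probing**
>
> Probe each arm once during the first $A$ rounds. In each later round, run Algorithm 1 with $w=\hat v$ and the following parameters.
>
> - **Free probes ($\alpha=0$).** Use $c=\hat\mu$ and $\rho=1/2$. When Algorithm 1 does not probe, probe a uniformly random arm and record its column.
> - **Costly probes ($\alpha>0$).** With $\ell=\ln(3MAT^2)$, use $c_e=\min\{1,\hat\mu_e+\sqrt{2\hat v_e\ell/m_e}+3\ell/m_e\}$ and $\rho=\min\{1/2,\,M\ell\sqrt{A/(\alpha T)}\}$.

### Competing with an Arbitrary Policy

A *leader at scale $s$* is computed as follows. Independently for each coordinate $i$, take a $\mathrm{Poisson}(s)$ number of samples and form their empirical distribution $Q_i$. Return a maximizer of $(Q_1\otimes\cdots\otimes Q_n)f$. If some sample count is zero or exceeds the available data, return a fixed function instead.

> **Algorithm 3: Two Leaders and One Peek**
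>
> Play arbitrarily for seven blocks. For $s=1,2,4,\dots$, epoch $s$ consists of blocks $7s+1,\dots,14s$.
>
> 1. Split the first $7s$ samples into batches of sizes $2s$, $4s$, and $s$.
> 2. Compute a leader $f$ at scale $s$ from the first batch, and a leader $f'$ at scale $2s$ from the second.
> 3. In each round, peek at a uniformly random coordinate $X_i$. Let $\hat z$ be the average of $f-f'$ over the third batch, with coordinate $i$ replaced by $X_i$.
> 4. Let $\phi$ be $s^{1/4}\hat z$ clipped to $[-1,1]$. Select $f$ with probability $(1+\phi)/2$, and $f'$ otherwise.

The algorithm does not need to know $T$. It calls an exact offline solver $O(\log T)$ times.

## 6 Analysis

All proofs are in the Appendix.

### Concentration of Reward Estimates

Estimation errors are not summable over time, but their excess over a multiple of the variance is.

**Lemma 3.** Let $\hat\mu_m,\hat v_m$ be the empirical mean and variance of $m$ i.i.d. samples in $[0,1]$ with mean $\mu$ and variance $v$. For $0<\gamma\le1$,
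$$\sum_{m\ge1}\mathbb E(|\hat\mu_m-\mu|-\gamma\hat v_m)^+\le\frac{100}{\gamma},\qquad \sum_{m\ge1}\mathbb E(\hat v_m/2-v)^+\le80.$$

### The Value of a Peek

For a function $g$ with values in $[-1,1]$, define
$$g_i(x)=\mathbb E\,g(x,X_{-i}),\qquad \Gamma_s(g)=\sum_{i=1}^n\mathbb E\min\big\{s^{1/4}g_i(X_i)^2,\ |g_i(X_i)|\big\}.$$

**Lemma 4.** Given the leaders $f,f'$, the expected payoff in a round of epoch $s\ge4$ is at least
$$\frac{Pf+Pf'}2+\frac{\Gamma_s(f-f')}{8n}-s^{-5/4}.$$

This gain pays for errors in individual coordinates. Errors involving three or more coordinates have order $s^{-3/2}$ and are summable. Pairwise errors have order $1/s$, so a direct bound gives only logarithmic regret. The next lemma shows that they telescope across scales.

For leaders with unlimited data available, let $\delta_s=V-\mathbb E Pf$ at scale $s$. Let $\bar\Gamma_s=\mathbb E\Gamma_s(f-f')$ for independent leaders at scales $s$ and $2s$.

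**Lemma 5.** Suppose each coordinate takes at most $k$ values, and put $\beta=1/(40n)$. There are numbers $B_s$ and $u_s\ge0$, indexed by powers of two $s\ge n^2k$, such that $|B_s|\le n^2k$, $\sum_su_s=O(n^2k)$, and
$$s\max\{\delta_s,\delta_{2s}\}\le\beta s\bar\Gamma_s+u_s+n^2k,\tag{2}$$
$$s(\delta_s-\delta_{2s})\le2\beta s\bar\Gamma_s+u_s+B_s-B_{2s}.\tag{3}$$

### Main Regret Guarantees

**Theorem 2.** Algorithm 2 probes at most one arm per round. Its regret against $\mathrm{OPT}_0$ is $O(M^2A)$ when $\alpha=0$, and $O(M^2A\ell^2+M\ell\sqrt{\alpha AT})$ when $\alpha>0$.

**Theorem 3.** (a) If each coordinate takes at most $k$ values, Algorithm 3 has regret $O(Ln^2k)$ for every $\mathcal F$, $P$, and $T$.

(b) For arbitrary coordinate spaces and finite $\mathcal F$, replace all Poisson sample counts in epoch $s$ by $s$. The resulting regret is $O(Ln\log(2|\mathcal F|)\log(2T))$.

**Corollary 1.** For every budget $I$ and overhead function, a dispatcher with one extra probe per round can achieve:

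(a) regret $O(M^2A^3k)$ against $\mathrm{OPT}^{\rm ad}_I$, and hence against $\mathrm{OPT}_I$, if rewards lie in a known set of $k$ values;

(b) regret $O(M^2A^3\log^2(2MT))$ against $\mathrm{OPT}_I$, for arbitrary reward distributions.

### Lower Bounds

**Theorem 4.** (a) Let $M\ge64$, $A\ge2M$, $T\ge M^3A$, and $0\le\alpha\le1/M$. Every algorithm that probes at most one arm per round has regret $\Omega(M^2A+M\sqrt{\alpha AT})$ against $\mathrm{OPT}_0$ on some Bernoulli instance.

(b) Let $n\ge32$, $k\ge3$, and $T\ge Ln^3k$. There is a class $\mathcal F$ for which every learner in the peeking problem has regret $\Omega(Ln^2k)$ under some $P$.

By (a), a single probe can improve on the $\sqrt{MAT}$ rate only if its overhead is small compared with $1/M$.

Independence is necessary in Theorem 3. Take two uniform bits whose parity is independent of each bit and has bias of order $\pm T^{-1/2}$. A peek does not help to guess the parity, so the usual two-point argument gives regret $\Omega(\sqrt T)$.

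## 7 Conclusion

One extra probe replaces knowledge of the reward distributions at a bounded total cost. This holds for fair assignment and for every bounded decision problem with independent finite-valued inputs.

The bounded-regret results require the extra probe to be free, and Corollary 1 assumes an exact offline solver. We do not know whether its dependence on $M$ and $A$ is optimal, or whether the logarithms in part (b) can be removed.

## Appendix

### A. Offline Setting

**Proof of Lemma 1.** (a) Fix the utilities of a maximizer, and take a vertex of the polytope of assignments with these utilities. Its number of positive entries is at most the number of tight constraints other than nonnegativity. There are $M$ utility constraints and $M$ row constraints. At most $M$ column constraints are tight, because the total mass is at most $M$.

(b) Change one row of $r$ at a time. All other factors lie in $[0,1]$. The same argument applies to $\partial_{ja}N(\pi,r)=\pi_{ja}\prod_{l\ne j}\langle\pi_l,r_l\rangle$. ∎

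**Proof of Lemma 2.** Put $y_{ja}(\pi)=\pi_{ja}/\langle\pi_j,c_j\rangle$ and $\Delta_e(\pi)=y_e(\pi)-y_e(\pi^0)$. Since $w\le c$, we have $\sum_aw_{ja}y_{ja}(\pi)\le1$. Moreover,
$$N(\pi,r)=N(\pi,c)\prod_j\Big(1+\sum_ay_{ja}(\pi)(r_{ja}-c_{ja})\Big).\tag{4}$$

Fix $e$, and apply (4) to $c^{e,\sigma}$ with $\sigma$ the sign of $\Delta_e(\pi)$. The definition of $G$ and the mean value theorem give
$$G+d(\pi)\ge\ln\frac{20+\sigma w_ey_e(\pi)}{20+\sigma w_ey_e(\pi^0)}\ge\frac{w_e|\Delta_e(\pi)|}{21}.\tag{5}$$

Now let $|r-c|\le\gamma w$. Every factor in the product in (4) lies in $[1-\gamma,1+\gamma]$. Hence
$$\Big|\ln\frac{N(\pi,r)}{N(\pi^0,r)}+d(\pi)\Big|\le\frac{\gamma}{1-\gamma}\sum_ew_e|\Delta_e(\pi)|.$$
At most $6M$ terms are nonzero. The lemma follows from (5), since $126M\gamma/(1-\gamma)\le\rho$. ∎

**Proof of Theorem 1.** Write $e=\hat e=(j,a)$.

*Step 1: The expected reward.* Let $q$ be the probability of selecting $\pi^1$. It equals $\rho\mu_e$ or $\rho(1-\mu_e)$, so $\rho v_e\le q\le\rho\le1-q$. Define
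$$\Lambda(r)=\sigma\big(\partial_eN(\pi^1,r)-\partial_eN(\pi^0,r)\big),$$
$$F(r,b)=(1-q)N(\pi^0,r)+qN(\pi^1,r)+\rho b\Lambda(r).$$
For fixed $\pi$, independence gives
$$\mathbb E[N(\pi,R)\mid R_e]=N(\pi,\mu)+(R_e-\mu_e)\partial_eN(\pi,\mu).$$
The switching probability after a probe has covariance $\sigma v_e$ with $R_e$. Thus the expected reward is exactly $F(\mu,v_e)$.

Let $\nu$ be the entrywise projection of $\mu$ onto the box $|r-c|\le\gamma w$. Its entries lie in $[0,1]$, and $|\nu-\mu|=\varepsilon$. Lemma 1(b) and $\rho v_e\le\min\{q,1-q\}$ give
$$F(\mu,v_e)\ge F(\nu,v_e)-2\langle\bar\pi,\varepsilon\rangle,$$
$$\mathrm{OPT}_0\le N(\pi^*,\nu)+\langle\pi^*,(\mu-c-\gamma w)^+\rangle.$$
Since $\Lambda(\nu)\le1$, it suffices to prove
$$\Lambda(\nu)\ge0\quad\text{and}\quad F(\nu,w_e/2)\ge N(\pi^*,\nu).\tag{6}$$
If $N(\pi^0,c)=0$, then $\Lambda=0$, and $N(\pi^*,\nu)=0$ because $\nu\le(1+\gamma)c$. So assume $N(\pi^0,c)>0$.

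*Step 2: The gain from switching.* Put $D=G+d(\pi^1)\ge0$. By (4),
$$D=\ln\frac{20+\sigma w_ey_e(\pi^1)}{20+\sigma w_ey_e(\pi^0)}\le\frac{\sigma w_e\Delta_e(\pi^1)}{19}\le\frac1{19}.$$
For $r$ in the box, Lemma 2 bounds $|\ln(N(\pi^1,r)/N(\pi^0,r))|$ by $3D/2$. Therefore
$$|N(\pi^1,r)-N(\pi^0,r)|\le2D\,N(\pi^0,r).\tag{7}$$

Let $\nu'$ be $\nu$ with row $j$ replaced by $c_j$. It lies in the box, and $\partial_eN(\pi,\nu)=y_e(\pi)N(\pi,\nu')$. Using (7) and $w_ey_e(\pi^1)\le1$, we obtain
$$w_e\Lambda(\nu)\ge\big(\sigma w_e\Delta_e(\pi^1)-2D\big)N(\pi^0,\nu')\ge17D\,N(\pi^0,\nu')\ge16D\,N(\pi^0,\nu).$$
This proves $\Lambda(\nu)\ge0$ if $w_e>0$. If $w_e=0$, then $G=0$ and $\Lambda=0$.

*Step 3: Comparison with the optimum.* By (7) and $q\le\rho$,
$$F(\nu,w_e/2)\ge(1+6\rho D)N(\pi^0,\nu).$$
If $N(\pi^*,c)=0$, then $N(\pi^*,\nu)=0$. Otherwise Lemma 2 and $d(\pi^*)\ge0$ give
$$N(\pi^*,\nu)\le\exp(\rho G)N(\pi^0,\nu)\le(1+2\rho D)N(\pi^0,\nu).$$
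This proves (6). ∎

### B. Online Setting

**Proof of Lemma 3.** Assume $v>0$, as otherwise both sums vanish. Let $\bar Y_m$ average $m$ i.i.d. centered variables in $[-1,1]$ with variance at most $v$. We claim that, for $0<b\le1$,
$$\sum_m\mathbb E(|\bar Y_m|-bv)^+\le10/b.\tag{8}$$
Put $m_0=1/(b^2v)$. Each term with $m\le m_0$ is at most $\sqrt{v/m}$, for a total of at most $2/b$. For $m>m_0$,
$$\mathbb E\bar Y_m^4\le v/m^3+3v^2/m^2\le4v^2/m^2.$$
Since $(|y|-bv)^+\le y^4/(bv)^3$, these terms total at most $8/b$. This proves (8).

Now take $Y=(R-\mu)^2-v$, where $R$ is one sample. Then $|\hat v_m-v|\le|\bar Y_m|+|\hat\mu_m-\mu|$. Two applications of (8) with $b=1/4$ give
$$\sum_m\mathbb E(|\hat v_m-v|-v/2)^+\le80.$$
This implies the second assertion. The first follows from it, (8), and
$$(|\hat\mu_m-\mu|-\gamma\hat v_m)^+\le(|\hat\mu_m-\mu|-\gamma v/2)^++\gamma(v/2-\hat v_m)^+.\qquad∎$$

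**Proof of Theorem 2.** Whether a reward is observed is decided independently of its value. Thus the successive observations of each pair are i.i.d.

Let $o_{e,t}$ be the probability, given the past, that $e$ is observed in round $t$. Let $\psi_m\ge0$ be a function of its first $m$ observations. Each observation increases the count, so
$$\mathbb E\sum_{t>A}o_{e,t}\,\psi_{m_{e,t}}\le\sum_{m=1}^T\mathbb E\psi_m.\tag{9}$$
We always have $o_{e,t}\ge\bar\pi_{e,t}$, and $o_{e,t}\ge\rho$ when $e=\hat e_t$. By (9) and Lemma 3, the last term in Theorem 1 contributes at most $80MA$ in total. The initial rounds cost at most $A$.

*Free probes.* Here also $o_{e,t}\ge1/(2A)$. The other two terms in Theorem 1 contribute at most
$$\sum_e(2A\pi_e^*+2)\frac{100}{\gamma}=O(M^2A).$$

*Costly probes.* The empirical Bernstein inequality (Audibert, Munos, and Szepesvári 2009) states that, for $m$ i.i.d. samples in $[0,1]$,
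$$|\hat\mu_m-\mu|\le\sqrt{2\hat v_m\ell/m}+3\ell/m$$
with probability at least $1-3\exp(-\ell)$. By a union bound, rounds in which any current interval fails cost at most one in expectation.

In all other rounds $c\ge\mu$, so the term involving $\pi^*$ vanishes. Also,
$$\varepsilon_e\le\Big(2\sqrt{2\hat v_e\ell/m_e}+6\ell/m_e-\gamma\hat v_e\Big)^+\le\frac{8\ell}{\gamma m_e}.$$
Overhead costs at most $\alpha\rho$ per round. By (9), the regret is $O(M^2A\ell^2/\rho+\alpha\rho T)$. Substituting $\rho$ completes the proof. ∎

**Proof of Lemma 4.** Put $g=f-f'$ and $\lambda=s^{1/4}$. The expected payoff is
$$\tfrac12(Pf+Pf')+\tfrac12\mathbb E[\phi\,g_i(X_i)].$$
Condition on $i$ and $X_i$, and put $z=g_i(X_i)$. By symmetry, assume $z\ge0$.

The variable $Y=\lambda(\hat z-z)$ is centered, with $\mathbb EY^2\le s^{-1/2}$. For $b=\min\{\lambda z,1/2\}$,
$$\phi\ge b+Y-(Y-1/2)^+\ge b+Y-Y^2/2.$$
Hence $\mathbb E\phi\ge b-s^{-1/2}/2$. If $b=1/2$, then $z\mathbb E\phi\ge z/4$. Otherwise,
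$$z\mathbb E\phi\ge\lambda z^2-\frac z{2\sqrt s}\ge\frac{\lambda z^2}2-\frac1{8\lambda s}.$$
In both cases $z\mathbb E\phi\ge\frac14\min\{\lambda z^2,z\}-s^{-5/4}$. Average over $X_i$ and $i$. ∎

**Proof of Lemma 5.**

*Step 1: Expanding the error.* At scale $s$, the count $K_{i,x}$ of symbol $x$ in coordinate $i$ is Poisson with mean $sP_i(x)$. These counts are independent. Put
$$\xi_i(x)=K_{i,x}/s-P_i(x),\qquad \hat P=\bigotimes_i(P_i+\xi_i).$$
Then $\mathbb E\hat P=P$. The leader is a function of $\xi$. It maximizes $\hat Pf$, because $\hat P$ is either zero or a positive multiple of the product empirical distribution.

Expand $\hat P=P+Z_1+\cdots+Z_n$, where $Z_d$ collects the terms with exactly $d$ factors $\xi_i$. Each $Z_d$ has mean zero. Write $\|\cdot\|$ for the $\ell_1$ norm and put $\kappa=n^2k/s\le1$. Since $\mathbb E\|\xi_i\|\le\sqrt{k/s}$, independence gives
$$\mathbb E\|Z_d\|\le\kappa^{d/2}/d!.\tag{10}$$
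Define $B_s=s\,\mathbb E[Z_2f]$, where $f$ is the leader. Then $|B_s|\le n^2k$. Primes will denote the corresponding objects at scale $2s$.

*Step 2: The first-order term.* For $|z|\le1$ and $b,\lambda>0$,
$$yz\le b\min\{\lambda z^2,|z|\}+(|y|-b)^++\frac{y^2}{4b\lambda}.$$
This is immediate when the minimum is $|z|$, and follows by completing the square otherwise.

We have $Z_1g=\sum_{i,x}\xi_i(x)g_i(x)$. Thus, simultaneously for all $[-1,1]$-valued $g$,
$$Z_1g\le\beta\Gamma_s(g)+U_s(\xi),\tag{11}$$
where
$$U_s(\xi)=\sum_{i,x:\,P_i(x)>0}\left[(|\xi_i(x)|-\beta P_i(x))^++\frac{\xi_i(x)^2}{4\beta P_i(x)s^{1/4}}\right].$$
The same inequality holds for $Z_1'$ with $U_s(\xi')$. Set
$$u_s=2s\,\mathbb EU_s(\xi)+s\,\mathbb EU_s(\xi')+3n^2k\sqrt\kappa.$$

To sum these numbers, fix $(i,x)$ and put $\theta=sP_i(x)$. Its contribution to $s\,\mathbb EU_s(\xi)$ is
$$\mathbb E(|K_{i,x}-\theta|-\beta\theta)^++\frac1{4\beta s^{1/4}}.$$
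The expectation is at most $\sqrt\theta$. For $\theta>\beta^{-2}$ it is also at most $4/(\beta^3\theta)$, because the fourth central moment is $\theta+3\theta^2$. Summing the geometric series over powers of two gives $O(1/\beta)$. The same calculation applies to $\xi'$. There are at most $nk$ pairs $(i,x)$, and $\sum_s\sqrt\kappa=O(1)$. Hence $\sum_su_s=O(n^2k)$.

*Step 3: One scale.* Let $f,f'$ be independent leaders at scales $s,2s$. Optimality and unbiasedness give $V\le\mathbb E\hat Pf$. Therefore
$$\delta_s\le\mathbb E(\hat P-P)f=\mathbb E(\hat P-P)(f-f')\le\beta\bar\Gamma_s+\mathbb EU_s(\xi)+\kappa,$$
by (10) and (11). Exchanging the two leaders bounds $\delta_{2s}$ in the same way. This proves (2).

*Step 4: Coupling two scales.* We use the mean central limit theorem (Goldstein 2010). If $Y_l$ are independent and centered with total variance $\tau>0$, their sum is within $1$-Wasserstein distance $\sum_l\mathbb E|Y_l|^3/\tau$ of $\mathcal N(0,\tau)$.

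Split a centered Poisson variable into equal independent pieces, and let their number tend to infinity. The bound tends to one. So every centered Poisson variable is within distance one of the normal law with the same variance.

Put $\zeta=\sqrt s\,\xi$ and $\zeta'=\sqrt{2s}\,\xi'$. Both $\zeta_i(x)$ and $\zeta_i'(x)$ are within distance $s^{-1/2}$ of $\mathcal N(0,P_i(x))$. We can therefore couple them, independently over $(i,x)$, so that
$$\mathbb E\|\zeta_i-\zeta_i'\|\le2k/\sqrt s.$$
Also, $\mathbb E\|\zeta_i\|$ and $\mathbb E\|\zeta_i'\|$ are at most $\sqrt k$.

Now $sZ_2=\sum_{i<l}\zeta_i\otimes\zeta_l\otimes P_{-\{i,l\}}$, and $2sZ_2'$ is the same expression in $\zeta'$. By independence across coordinates,
$$\mathbb E\|sZ_2-2sZ_2'\|\le\binom n2\frac{4k^{3/2}}{\sqrt s}\le2n^2k\sqrt\kappa.\tag{12}$$

*Step 5: Comparing the coupled leaders.* Let $f,f'$ now be the leaders under this coupling. Since $\hat Pf\ge\hat Pf'$,
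$$s(\delta_s-\delta_{2s})\le s\sum_{d\ge1}\mathbb E\,Z_d(f-f').$$
By (10), the terms with $d\ge3$ total at most $n^2k\sqrt\kappa$. By (12), the term with $d=2$ is at most $B_s-B_{2s}+2n^2k\sqrt\kappa$.

For $d=1$, take fresh leaders $f_0,f_0'$ at scales $s,2s$, independent of everything else. Since $Z_1$ has mean zero,
$$\mathbb EZ_1(f-f')=\mathbb EZ_1(f-f_0')+\mathbb EZ_1(f_0-f').$$
Each difference on the right involves independent leaders at scales $s$ and $2s$. Inequality (11) holds pointwise, so the right side is at most $2\beta\bar\Gamma_s+2\mathbb EU_s(\xi)$. Adding the three bounds proves (3). ∎

**Proof of Theorem 3(a).** Let $s_0$ be the least power of two that is at least $\max\{4,n^2k\}$. The rounds before epoch $s_0$ cost $O(Ln^2k)$.

In epoch $s$, some Poisson count exceeds its batch size with probability at most $2n\exp(-s/3)$. By Lemma 4, each round of that epoch has regret at most
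$$\frac{\delta_s+\delta_{2s}}2-5\beta\bar\Gamma_s+s^{-5/4}+2n\exp(-s/3).\tag{13}$$
The epoch has $7sL$ rounds, so the last two terms cost $O(Ln)$ over all epochs. By (2), an incomplete final epoch costs $O(Ln^2k)$.

Let the remaining complete epochs be $s_0,\dots,\bar s$, and let all sums range over them. Put $H=\sum s\bar\Gamma_s$. Reindexing and applying (2) at $\bar s$ gives
$$\sum s\delta_{2s}\le\tfrac12\sum s\delta_s+\bar s\delta_{2\bar s}\le\tfrac12\sum s\delta_s+\beta H+O(n^2k).$$
When we sum (3), the terms $B_s$ telescope:
$$\sum s\delta_s\le\sum s\delta_{2s}+2\beta H+O(n^2k).$$
These two inequalities imply
$$\sum s\delta_s\le6\beta H+O(n^2k),\qquad \sum s\delta_{2s}\le4\beta H+O(n^2k).$$
Multiply (13) by $7sL$ and sum. The terms involving $H$ cancel, leaving $O(Ln^2k)$. ∎

**Proof of Theorem 3(b).** Let $Q$ be the product empirical distribution of $s$ samples per coordinate. Fix $g$ with values in $[-1,1]$. Put $W(g)=\sum_iP_ig_i^2\le\Gamma_s(g)$ and $\theta=s/(16n)$. We first show that
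$$\mathbb E\exp\Big(\theta\Big[(Q-P)g-\frac{W(g)}{8n}\Big]\Big)\le2.\tag{14}$$

Define $d_i(x)=(Q_{<i}\otimes P_{>i})g(x,\cdot)-g_i(x)$. Replacing one marginal at a time gives $(Q-P)g=Y_1+Y_2$, where
$$Y_1=\sum_i(Q_i-P_i)g_i,\qquad Y_2=\sum_i(Q_i-P_i)d_i.$$
The inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E\exp(2\theta Y_1)\le\exp(4\theta^2W(g)/s)$.

The function $d_i$ is independent of $Q_i$ and bounded by two. The same inequality, with two applications of Jensen's inequality, gives
$$\mathbb E\exp(2\theta Y_2)\le\max_i\mathbb E\exp\big(\tfrac s8(Q_i-P_i)d_i\big)\le\sup_{i,x}\mathbb E\exp\big(sd_i(x)^2/64\big).$$
By averaging over permutations of each coordinate's samples, $d_i(x)$ is a convex combination of centered means of $s$ i.i.d. variables in $[-1,1]$. As in Hoeffding (1963), it follows that $\mathbb E\exp(td_i(x))\le\exp(t^2/(2s))$ for all $t$. Averaging over a Gaussian $t$ bounds the supremum above by $(1-1/32)^{-1/2}\le2$. Cauchy–Schwarz now proves (14).

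The leaders $f,f'$ are i.i.d. If $Q$ produces $f$, then $V-\mathbb EPf\le\mathbb E(Q-P)(f-f')$, as in Step 3 of Lemma 5. By Lemma 4 and (14), the regret per round in epoch $s\ge4$ is at most
$$\mathbb E\max_{g\in\mathcal F-\mathcal F}\Big[(Q-P)g-\frac{W(g)}{8n}\Big]+s^{-5/4}\le\frac{16n\ln(2|\mathcal F|^2)}s+s^{-5/4}.$$
Multiply by $7sL$ and sum over the $O(\log(2T))$ epochs. ∎

**Proof of Corollary 1.** Take the $n=MA$ rewards as coordinates, and set $L=A$. In each block, use the extra probe on all arms in a uniformly random order. These columns form one complete sample. In each round, a uniformly random entry of the probed column serves as the peek.

The proof of Theorem 3 uses only that past samples are i.i.d. and independent of the current round, and that each round's index is uniform and independent of the data. Both properties hold here.

A policy with budget $I$ defines the known function
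$$f(R)=(1-\alpha(|S(R)|))\,N(\pi(R),R).$$
After the peek, run the selected policy from its beginning. By (1), the expected reward equals the expected payoff in the peeking problem. Part (a) follows from Theorem 3(a), with $\mathcal F$ given by all deterministic adaptive policies.

For (b), include one policy for each set $S$ with $|S|\le I$ and each matrix $\nu$ on the grid of spacing $1/(MT)$ in $[0,1]^{M\times A}$. It probes $S$ and maximizes $N$, using $\nu$ on the unprobed columns. By Lemma 1(b), one of these policies earns at least $\mathrm{OPT}_I-2/T$. Since $\ln|\mathcal F|=O(MA\log(2MT))$, Theorem 3(b) gives the bound. ∎

### C. Lower Bounds

Both proofs use the change-of-measure method of Auer et al. (2002). Making the informative outcomes rare limits the gain from a probe.

**Proof of Theorem 4(a).** We will choose $\delta\le1/(2M)$ and $\eta\le1/2$ with $\delta\eta^2=A/(128T)$. Draw distinct arms $\theta_1,\dots,\theta_M$ uniformly at random. Pair $(j,\theta_j)$ is Bernoulli with mean $u=1-\delta+\delta\eta$. All other pairs have mean $1-\delta$. Thus $\mathrm{OPT}_0=u^M\ge1/2$.

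*Step 1: The good arms stay hidden.* Fix $j$ and the other agents' good arms. At least $A/2$ candidates remain for $\theta_j$. Compare each with the instance in which agent $j$ has no good arm.

One observation of the changed pair has KL divergence at most $4\delta\eta^2$. At most $2T$ rewards in row $j$ are observed. Pinsker's and Jensen's inequalities give, in every round,
$$\mathbb E\pi_{j\theta_j}\le\frac2A+\sqrt{\frac{8\delta\eta^2T}A}\le\frac12.$$
Hence $J=\sum_j(1-\pi_{j\theta_j})$ satisfies $\mathbb EJ\ge M/2$.

*Step 2: A probe gains little.* Without probing, the utilities sum to at most $Mu-\delta\eta J$. Replacing one column by its realization adds at most $\delta$, because its total assignment is at most one.

Put $a=(2\delta-\alpha)^+$. Apply $z\le\exp(z-1)$ to each utility divided by $u$. Whether or not the algorithm probes, its reward is at most
$$\mathrm{OPT}_0\exp(a-\delta\eta J)\le\mathrm{OPT}_0\,(1+2a-\delta\eta J/2).$$
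The average regret is therefore at least $T\,\mathrm{OPT}_0(\delta\eta M/4-2a)$.

*Step 3: Parameters.* First take $\eta=32/M$. Then $T\ge M^3A$ ensures $\delta\le1/(2M)$, and the regret is at least $2\delta T=\Omega(M^2A)$. This suffices when $\alpha T\le M^2A$.

Otherwise take $\delta=\alpha/2$ and $\eta=\sqrt{A/(64\alpha T)}$. Then $a=0$, and the regret is $\Omega(M\sqrt{\alpha AT})$. ∎

**Proof of Theorem 4(b).** Put $b=\lfloor(k-1)/2\rfloor$, $\eta=16/n$, and $\delta=Lb/(12\eta^2T)\le1/(2n)$. Each coordinate takes the value $0$ or a value $(l,\pm)$ with $l\in[b]$. Draw independent uniform signs $\theta_{il}$, and set
$$P_i(0)=1-\delta,\qquad P_i(l,\pm)=\frac\delta{2b}(1\pm\eta\theta_{il}).$$

For each sign matrix $\sigma$, let $f_\sigma(x)=1$ if exactly one coordinate $i$ is nonzero and $x_i=(l,\sigma_{il})$ for some $l$. Otherwise let $f_\sigma(x)=0$. The function $f_\theta$ is optimal, and each wrong sign costs
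$$(1-\delta)^{n-1}\delta\eta/b\ge\delta\eta/(2b).$$

Flipping $\theta_{il}$ changes $P_i$ by at most $3\delta\eta^2/b$ in KL divergence. On average over $i$, the learner observes coordinate $i$ at most $T/L+T/n\le2T/L$ times. By Pinsker's and Jensen's inequalities, the average total variation distance between the transcripts before and after a flip is at most
$$\sqrt{\frac{3\delta\eta^2T}{Lb}}=\frac12.$$
Thus any estimate of $\theta$ has at least $nb/4$ wrong signs in expectation.

Apply this to the matrix that the learner would select in a given round if its peek showed $0$. That choice loses at least $n\delta\eta/8=2\delta$ in expectation. The peek is nonzero with probability $\delta$, so it can recover at most $\delta$. The average regret is at least $\delta T=\Omega(Ln^2k)$. ∎
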